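# A Priori Error Estimates Uniform in the Diffusion for the Streamline Diffusion Approximation of Constrained Optimal Control Problems on Convex Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the streamline diffusion scheme of Yan and Zhou for box constrained optimal control of a convection diffusion equation with constant coefficients on a convex polygon or polyhedron. The cost is a convex integral functional, uniformly convex in the control. The control acts through multiplication by a function, and the data are smooth. For quasi-uniform state meshes of small size $h$ and shape regular control meshes of size $h_U\le h^{1/2}$, we prove the error bound $C(h+h_U)$ with $C$ independent of the diffusion coefficient $\varepsilon\in(0,1]$. The bound holds outside boundary layer strips in the streamline diffusion norm (in $L^2$ for the control), and on the whole domain in a fixed weighted $L^2$ norm. If no face is parallel to the flow, it also holds in $L^1$ on the whole domain. Nothing is assumed about the exact solution or its active set. An example with a constant stabilization parameter shows that $h$ cannot be replaced by $o(h)$, even in the interior.

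## 1. Introduction

Convection dominated control problems describe, for instance, the regulation of a pollutant carried by air or water. Their states and co-states have boundary layers at opposite ends of each streamline, and practical meshes seldom resolve these layers. We consider the problem

$$\min_{u\in K}\{g(y)+j(u)\}\tag{1.1}$$

subject to

$$-\varepsilon\Delta y+\vec b\cdot\nabla y+ay=f+Bu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$

where $g,j$ are convex and $K$ is defined by pointwise bounds. The precise assumptions are given in Section 2.

Collis and Heinkenschloss [3] analyzed the streamline diffusion (SUPG) method for problems without constraints. Yan and Zhou [16] applied it to the optimality system of (1.1)–(1.2), with linear elements for the state $y$ and the co-state $p$ and piecewise constants for $u$. Their Theorem 4.2 states that

$$\|y-y_h\|_{SD}+\|p-p_h\|_{SD}+\|u-u_h\|\le C(h_U+h^{3/2}+h\varepsilon^{1/2}).\tag{1.3}$$

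Here $C$ contains the $H^1$ norm of $u$ and the $H^2$ norms of $y$, $p$ and two auxiliary functions. In the presence of outflow layers, the $H^2$ norms are of order $\varepsilon^{-3/2}$. Hence (1.3) gives no information on such problems when $\varepsilon\le h$.

The same dependence on Sobolev norms of the solution appears in the estimates of order $3/2$ by Becker and Vexler [1] and by Hinze, Yan and Zhou [9]. It also appears in recent discontinuous Galerkin estimates for unconstrained problems [2, 12]; see [2, Remark 5.3]. Roos and Reibiger [14] obtained uniform estimates in one dimension on layer-adapted meshes.

The work closest to ours is that of Heinkenschloss and Leykekhman [7]. They derived local SUPG estimates without constraints, and showed that boundary layers reduce the accuracy to first order even far from the boundary. In [11] they showed that discontinuous Galerkin methods can avoid this pollution. Local estimates of the usual kind require $H^2$ bounds in the subdomain. With control constraints such bounds can fail uniformly in $\varepsilon$, even for smooth data (Example 6.1).

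In this paper we obtain an estimate for the scheme of [16] from assumptions on the data alone. Put $m=\max\{\varepsilon,h\}$. Let $\Omega_h$ be $\Omega$ without strips of width $O(m(1+|\ln m|)+h_U)$ along the inflow and outflow faces, and of width $O(\sqrt m(1+|\ln m|))$ along faces parallel to the flow. Theorem 5.3 gives

$$\|y-y_h\|_{SD,\Omega_h}+\|p-p_h\|_{SD,\Omega_h}+\|u-u_h\|_{0,\Omega_h}\le C(h+h_U)\tag{1.4}$$

for $h\le h_0$, with $C$ and $h_0$ independent of $\varepsilon\in(0,1]$. It gives the same bound globally in a weighted $L^2$ norm and, if no face is parallel to the flow, in $L^1(\Omega)$. Thus, for $h_U\simeq h$, the full first order of (1.3) holds uniformly in these norms. Proposition 6.2 shows that the term $h$ is in general necessary. We know of no earlier uniform first order estimate for the constrained problem on meshes that do not resolve the layers.

Our hypotheses on the data are stronger than those of [16]. The functionals $g,j$ are integrals with smooth integrands, $f$ is smooth, $B$ is multiplication by a smooth function, and $\Omega$ is a convex polygon or polyhedron. We also require $h_U\le h^{1/2}$ and a condition on the stabilization parameter that the usual choice satisfies on quasi-uniform meshes. We allow two-sided constraints, three dimensions and every flow direction, and we need no corner compatibility conditions.

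There are two main difficulties. First, the limit problem $\varepsilon=0$ has no crosswind smoothing and a nonsmooth nonlinearity, so its regularity cannot be obtained by bootstrapping. We show that its solution is a difference of convex functions, using theorems of Hartman [6] and of Veselý and Zajíček [15]. This provides half a derivative beyond Lipschitz continuity. Second, each unresolved layer is a source in the other equation. We control these sources by Hardy's inequality along streamlines, combined with the weights and superapproximation of Johnson, Nävert and Pitkäranta [10].

Section 2 describes the scheme. Section 3 proves its weighted stability and unique solvability. Section 4 treats the regularity of the solution, and Section 5 contains the error estimates. Section 6 gives two analytical examples, and Section 7 discusses what remains open.

## 2. The streamline diffusion finite element scheme

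Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polygon or polyhedron, and let $a>0$ and $\vec b\ne0$ be constant. After a rotation and a dilation we have $\vec b=e_1$, and we take $0<\varepsilon\le1$. Write

$$x=(s,t)\in\mathbb R\times\mathbb R^{n-1},\qquad D=\partial_s,\qquad L_\nu=-\nu\Delta+D+a,\qquad L=L_\varepsilon .$$

The norm of $H^i(O)$ is $\|\cdot\|_{i,O}$. Unless stated otherwise, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. Let

$$g(y)=\int_\Omega G(x,y),\qquad j(u)=\int_\Omega J(x,u),\qquad K=\{v\in L^2(\Omega):u_a\le v\le u_b\},$$

with continuous $G,J$ and constants $-\infty\le u_a<u_b\le\infty$. Primes denote derivatives in the last variable, and we often omit the argument $x$.

**(A1)** The data do not depend on $\varepsilon$. We have $f,B\in C^{1,1}_{loc}(\mathbb R^n)$ and $G',J'\in C^{1,1}_{loc}(\mathbb R^{n+1})$. For some $\alpha,\Lambda>0$,

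$$0\le G''\le\Lambda,\qquad \alpha\le J''\le\Lambda,\qquad\text{and}\qquad |\nabla_xJ'(x,v)|\le\Lambda(1+|v|)\ \text{ for }x\in\Omega .$$

This covers $\frac12\|y-y_d\|^2+\frac\alpha2\|u-u_d\|^2$ with smooth $y_d,u_d$. As in [16], the unique solution of (1.1)–(1.2) is characterized by $y,p\in H_0^1(\Omega)$, $u\in K$ and

$$Ly=f+Bu,\qquad -\varepsilon\Delta p-Dp+ap=G'(y),\qquad (J'(u)+Bp,v-u)\ge0\quad\forall v\in K.\tag{2.1}$$

Let $T^h$ and $T_U^h$ be conforming simplicial meshes of $\Omega$ with maximal diameters $h\le1$ and $h_U$. Let $W^h$ be the continuous piecewise linear functions on $T^h$, with nodal interpolation $I_h$, and put $Y^h=W^h\cap H_0^1(\Omega)$. Let $K^h$ consist of the functions in $K$ that are piecewise constant on $T_U^h$. Define

$$A_h^\pm(v,w)=\varepsilon(\nabla v,\nabla w)+(\pm Dv+av,\,w\pm\delta Dw).$$

The scheme of [16] seeks $(y_h,p_h,u_h)\in Y^h\times Y^h\times K^h$ with

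$$\begin{aligned}A_h^+(y_h,w)&=(f+Bu_h,w+\delta Dw)&&\forall w\in Y^h,\\ A_h^-(p_h,w)&=(G'(y_h),w-\delta Dw)&&\forall w\in Y^h,\\ (J'(u_h)+Bp_h,v-u_h)&\ge0&&\forall v\in K^h.\end{aligned}\tag{2.2}$$

**(A2)** Both meshes are shape regular, and $h_U\le h^{1/2}$. The parameter $\delta$ is piecewise constant on $T^h$, with $0\le\delta\le c_1h$ and $\varepsilon+\delta\ge c_0h$ for fixed $c_0,c_1>0$.

The choice [16, (2.14)] satisfies the condition on $\delta$ if $T^h$ is quasi-uniform. The choice $\delta\equiv h$ always does. Under (A2), $\varepsilon+\delta$ is comparable to $m=\max\{\varepsilon,h\}$. We use the norm

$$\|w\|_{SD,O}^2=\int_O\big(\varepsilon|\nabla w|^2+aw^2+\delta|Dw|^2\big).$$

The constants $c,C$ may depend on $\Omega$, $a$, the data and the constants in (A2). They never depend on $\varepsilon$, $h$ or $h_U$.

For $q\in L^2(\Omega)$, let $\Phi(q)$ be the solution $U\in K$ of $(J'(U)+Bq,v-U)\ge0$ for all $v\in K$. Define $\Phi_h(q)$ in the same way with $K^h$. Then $u=\Phi(p)$ and $u_h=\Phi_h(p_h)$. The map $\Phi$ acts pointwise: $\Phi(x,q)$ is the projection onto $[u_a,u_b]$ of the root $v$ of $J'(x,v)+B(x)q=0$. The map $\Phi_h$ acts separately on each $\sigma\in T_U^h$. Adding two variational inequalities gives, for $\Psi\in\{\Phi,\Phi_h\}$ and $U=\Psi(q_1)-\Psi(q_2)$,

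$$\alpha\|U\|_{0,\sigma}^2\le-\int_\sigma BU(q_1-q_2).\tag{2.3}$$

Let $\Gamma_-,\Gamma_+,\Gamma_0$ be the unions of the faces $E$ on which the outer normal $\mathbf n$ satisfies $\mathbf n_1<0$, $\mathbf n_1>0$, $\mathbf n_1=0$, respectively. Let $d_E$ be the affine function that vanishes on $E$ and is positive in $\Omega$. It is normalized by $|Dd_E|=1$ for $E\subset\Gamma_\pm$ and by $|\nabla d_E|=1$ for $E\subset\Gamma_0$. Put

$$d_\pm=\min_{E\subset\Gamma_\pm}d_E,\qquad d=\min\{d_-,d_+\},\qquad d_0=\min_{E\subset\Gamma_0}d_E.$$

Then $d_-=s-\ell_-(t)$ and $d_+=\ell_+(t)-s$, where $\ell_-$ is convex, $\ell_+$ is concave, and both are Lipschitz on $\mathbb R^{n-1}$. In $\Omega$, $d$ is the distance to the boundary along the streamline. If $\Gamma_0=\emptyset$, all conditions and factors involving $d_0$ are omitted.

## 3. Existence and uniqueness of the discrete solution

We need the same stability estimates for (2.1) and (2.2), so we treat two cases together.

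- **Case (C):** $\mu=\varepsilon$, $\delta=0$, $W=H^1(\Omega)$, $V=H_0^1(\Omega)$, $I$ is the identity, and $\Psi=\Phi$.
- **Case (D):** $\mu=m$, $\delta$ is as in (A2), $W=W^h$, $V=Y^h$, $I=I_h$, and $\Psi=\Phi_h$.

We write $A^\pm$ for the corresponding forms. When both cases occur together, objects belonging to (D) carry the subscript $h$.

For a small $\kappa\in(0,1]$, define the weights

$$\varphi=\Big(1+m^{-2}\sum_{E\subset\Gamma_0}e^{-\kappa d_E/\sqrt m}\Big)^{-1},\qquad \psi_\mu=\varphi\Big(\sum_{E\subset\Gamma_+}e^{-\kappa d_E/\mu}\Big)^{-1},\qquad \omega_\mu=\varphi\min\Big\{1,\frac{d+\mu}{\sqrt\mu}\Big\}.$$

They satisfy

$$D\varphi=0,\qquad|\nabla^i\varphi|\le C(\kappa m^{-1/2})^i\varphi\ \ (i=1,2),\qquad D\psi_\mu=-\frac\kappa\mu\psi_\mu,\qquad \psi_\mu\simeq\varphi e^{\kappa d_+/\mu}.\tag{3.1}$$

By (A2), $\varphi$ varies by a factor of at most $1+C\kappa$ on each element of either mesh. Reversing the flow exchanges $A^+$ with $A^-$ and leaves $\varphi,\omega_\mu$ unchanged. Every statement about $A^+$ therefore has a counterpart for $A^-$.

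For a positive weight $\psi$, put

$$|||v|||_\psi^2=\varepsilon\|\psi\nabla v\|^2+\|\psi v\|^2+\mu\|\psi Dv\|^2,\qquad [v]_\psi=\mu^{-1/2}\|\psi v\|+\mu^{1/2}\|\psi\nabla v\|.$$

Then $|||v|||_\psi\le C[v]_\psi$. For $v\in H^1(\Omega)$ and $w\in H_0^1(\Omega)$ we have

$$|A^\pm(v,w)|\le C|||v|||_\psi[w]_{1/\psi},\qquad |A^\pm(v,w)|\le C[v]_\psi|||w|||_{1/\psi}.\tag{3.2}$$

The second bound uses $(Dv,w)=-(v,Dw)$. In this section the constants do not depend on $\kappa$.

**Lemma 3.1.** *Assume (A2), and let $\kappa$ and $h$ be sufficiently small. Let $(\psi,k)$ be $(\varphi,0)$ or $(\psi_\mu,\kappa/\mu)$. In both cases (C) and (D),*

$$|||v|||_\psi+k^{1/2}\|\psi v\|\le C\sup_{0\ne w\in V}\frac{A^+(v,w)}{|||w|||_{1/\psi}}\qquad\forall v\in V.\tag{3.3}$$

*For $F\in L^2(\Omega)$ there is a unique $S^\pm F\in V$ with $A^\pm(S^\pm F,w)=(F,w\pm\delta Dw)$ for all $w\in V$. Moreover,*

$$|(F,w\pm\delta Dw)|\le C\|\omega_\mu F\|\,|||w|||_{1/\varphi},\qquad |||S^\pm F|||_\varphi\le C\|\omega_\mu F\|.\tag{3.4}$$

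*Proof.* Let $N$ be the left side of (3.3). We have $D\psi=-k\psi$ and $|\nabla\psi|\le\gamma\psi$, where $\gamma=C(\kappa m^{-1/2}+k)$. Since $\mu\gamma^2\le C\kappa(1+k)$,

$$\mu^{1/2}\gamma\|\psi v\|\le C\kappa^{1/2}N.\tag{3.5}$$

Take $w=I(\psi^2v)$ and put $\eta=w-\psi^2v$. In case (C), $\eta=0$. In case (D), $h\gamma\le C$, so on each $\tau\in T^h$ the weight $\psi$ is comparable to any of its values $\psi_\tau$ there. On $\tau$ we have $\eta=(I_h-1)((\psi^2-\psi_\tau^2)v)$. The $L^\infty$ and $W^{1,\infty}$ stability of $I_h$ and inverse estimates give

$$\|\eta\|_{0,\tau}+h_\tau\|\nabla\eta\|_{0,\tau}\le Ch_\tau\gamma\psi_\tau^2\|v\|_{0,\tau}.$$

Hence, in both cases,

$$[\eta]_{1/\psi}\le C\kappa^{1/2}N,\qquad |||w|||_{1/\psi}\le CN.\tag{3.6}$$

Using $(Dv,\psi^2v)=k\|\psi v\|^2$, we find

$$\begin{aligned}A^+(v,\psi^2v)={}&\varepsilon\|\psi\nabla v\|^2+(a+k)\|\psi v\|^2+\|\delta^{1/2}\psi Dv\|^2\\&+2\varepsilon(\psi\nabla v,v\nabla\psi)+2(\delta\psi Dv,vD\psi)+(av,\delta D(\psi^2v)).\end{aligned}$$

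The first line is at least $cN^2$. By (3.5), the second is at most $C(\kappa^{1/2}+h^{1/2})N^2$ in absolute value. By (3.2) and (3.6), $|A^+(v,\eta)|\le C\kappa^{1/2}N^2$. Thus $A^+(v,w)\ge cN^2$, which proves (3.3). The existence of $S^\pm F$ follows from (3.3) in case (D), and from the Lax–Milgram lemma in case (C).

The weight $\varphi$ is constant on each streamline, and $w\in V$ vanishes at both of its ends. Hardy's inequality therefore gives

$$\|\omega_\mu^{-1}w\|\le\|\varphi^{-1}w\|+\mu^{1/2}\|\varphi^{-1}w/d\|\le\|\varphi^{-1}w\|+2\mu^{1/2}\|\varphi^{-1}Dw\|.$$

Also $\omega_\mu\ge\mu^{1/2}\varphi$, so $\|\omega_\mu^{-1}\delta Dw\|\le C\mu^{1/2}\|\varphi^{-1}Dw\|$. These bounds and (3.3) prove (3.4). ∎

Define $T:V^2\to V^2$ by

$$T(z,q)=\big(z-S^+(f+B\Psi(q)),\ q-S^-G'(z)\big).$$

Its zeros are the solutions of (2.1) in case (C) and of (2.2) in case (D). The norm of a pair will be the sum of the norms of its components.

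**Lemma 3.2.** *Assume (A1) and (A2), and let $\kappa$ and $h$ be sufficiently small. In both cases, for all $(z_i,q_i)\in V^2$,*

$$|||(z_1,q_1)-(z_2,q_2)|||_\varphi\le C|||T(z_1,q_1)-T(z_2,q_2)|||_\varphi.\tag{3.7}$$

*Proof.* Let $(r_1,r_2)=T(z_1,q_1)-T(z_2,q_2)$, and put

$$U=\Psi(q_1)-\Psi(q_2),\qquad H=G'(z_1)-G'(z_2),\qquad Y=S^+(BU),\qquad P=S^-H.$$

Then $z_1-z_2=Y+r_1$ and $q_1-q_2=P+r_2$. By (3.4),

$$|||Y|||_\varphi\le C\|\varphi U\|,\qquad|||P|||_\varphi\le C\|\varphi H\|.\tag{3.8}$$

Write $\approx$ for equality up to $C(\kappa^{1/2}+h^{1/2})\|\varphi U\|\|\varphi H\|$. Test the equation for $Y$ with $I(\varphi^2P)$ and the equation for $P$ with $I(\varphi^2Y)$. By (3.2), (3.5), (3.6), (3.8) and $\delta\le C(h\mu)^{1/2}$,

$$(\varphi^2BU,P)\approx A^+(Y,\varphi^2P)\approx\int_\Omega\varphi^2\big(\varepsilon\nabla Y\cdot\nabla P+P\,DY+aYP+\delta\,DY\,DP\big),$$

$$(\varphi^2H,Y)\approx A^-(P,\varphi^2Y)\approx\int_\Omega\varphi^2\big(\varepsilon\nabla Y\cdot\nabla P-Y\,DP+aYP+\delta\,DY\,DP\big).$$

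The two integrals coincide because $D\varphi=0$. Hence $(\varphi^2BU,P)\approx(\varphi^2H,Y)$.

By (A1), $\Lambda^{-1}\|\varphi H\|^2\le(\varphi^2H,Y+r_1)$. Next, multiply (2.3) by a value of $\varphi^2$ on $\sigma$ and sum over $\sigma$. This gives

$$c\|\varphi U\|^2\le-(\varphi^2BU,P)+C\kappa\|\varphi U\|\|\varphi P\|+C\|\varphi U\|\|\varphi r_2\|.$$

Adding the two inequalities yields

$$\|\varphi U\|^2+\|\varphi H\|^2\le C(\kappa^{1/2}+h^{1/2})\|\varphi U\|\|\varphi H\|+C\|\varphi H\|\|\varphi r_1\|+C\|\varphi U\|\|\varphi r_2\|.$$

For small $\kappa$ and $h$, the first term on the right can be absorbed. Now (3.8) gives (3.7). ∎

**Theorem 3.3.** *Under (A1) and (A2), there is $h_0>0$, independent of $\varepsilon$ and $h_U$, such that (2.2) has exactly one solution for $h\le h_0$.*

*Proof.* In case (D), $T$ is a continuous map of a finite dimensional space into itself. By (3.7), it is injective and has closed range. By invariance of domain, the range is also open. Hence $T$ is bijective. ∎

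## 4. Regularity of the solution

From now on $\kappa$ is fixed, small enough for Lemmas 3.1 and 3.2 and for Lemma 4.3(a) below. Constants may depend on it. We assume (A1), (A2) and $h\le h_0$.

A function on $\mathbb R^k$ is called *DC* if it is a difference of two convex functions. A map is DC if its components are. We use the following results of [6] and [15, Theorems 4.2 and 5.2]; see also [13, Lemma 2.1].

1. Locally DC functions on $\mathbb R^k$ are DC. In particular, $C^{1,1}_{loc}$ functions are DC. Compositions of DC maps are DC, and hence so are sums, products, maxima and minima.
2. The inverse of a locally bi-Lipschitz DC bijection of $\mathbb R^k$ is DC.

Suppose that $N(\xi,t)$ is DC, that $\xi$ is scalar, and that

$$N(\xi_1,t)-N(\xi_2,t)\ge c(t)(\xi_1-\xi_2)\qquad\text{for }\xi_1>\xi_2,$$

with $c(t)$ positive and continuous. Applying the second result to $(\xi,t)\mapsto(N(\xi,t),t)$ shows that the root $\xi(t)$ of $N(\xi,t)=0$ is DC. In particular, $\Phi(x,q)$ is DC.

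We also need the corresponding elementary fact for differential equations.

**Lemma 4.1.** *Let $\mathcal F:\mathbb R^k\to\mathbb R^k$ be DC. Suppose that the solution $X(\theta,\xi)$ of $\dot X=\mathcal F(X)$, $X(0)=\xi$, exists on $[0,1]$ for every $\xi$. Then $X(1,\cdot)$ is DC.*

*Proof.* Write each component of $\mathcal F$ as a difference of two convex functions, and let $\mathcal C$ be the sum of all these $2k$ functions. Restrict $\xi$ to a ball. The trajectories then stay in a larger ball. Let $M$ be the sum of the Lipschitz constants of $\mathcal F$ and $\mathcal C$ there.

For a function $w$ of $\xi$, write $\diamond w=\frac12(w(\xi_1)+w(\xi_2))-w(\frac{\xi_1+\xi_2}2)$. Let $X_i=X(\theta,\xi_i)$ and $\bar X=\frac12(X_1+X_2)$. Convexity gives

$$\big|\tfrac12(\mathcal F(X_1)+\mathcal F(X_2))-\mathcal F(\bar X)\big|\le\tfrac12(\mathcal C(X_1)+\mathcal C(X_2))-\mathcal C(\bar X).$$

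Since $\bar X-X(\theta,\frac{\xi_1+\xi_2}2)=\diamond X$, it follows that $|\diamond\mathcal F(X)|\le\diamond\mathcal C(X)+M|\diamond X|$.

The function $e(\theta)=\int_0^\theta|\diamond\mathcal F(X)|$ therefore satisfies $|\diamond X|\le e$ and $\dot e\le\diamond\mathcal C(X)+Me$. Consequently,

$$|\diamond X(1,\cdot)|\le\diamond\mathcal H,\qquad\text{where }\ \mathcal H(\xi)=\int_0^1\exp(M(1-\theta))\,\mathcal C(X(\theta,\xi))\,d\theta.$$

Thus $\mathcal H$, and the sum of $\mathcal H$ with each component of $X(1,\cdot)$, are continuous and midpoint convex. They are therefore convex, so $X(1,\cdot)$ is locally DC. ∎

**Lemma 4.2.** *The reduced optimality system*

$$\begin{aligned}Dy^0+ay^0&=f+B\Phi(p^0),&y^0(\ell_-(t),t)&=0,\\ -Dp^0+ap^0&=G'(y^0),&p^0(\ell_+(t),t)&=0\end{aligned}\tag{4.1}$$

*has a unique solution on every line $\mathbb R\times\{t\}$. The functions $y^0,p^0,Dy^0,Dp^0$ are DC on $\mathbb R^n$.*

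*Proof.* Let $(\eta,\pi)(s,t,\xi)$ solve the two differential equations with initial value $(0,\xi)$ at $s=\ell_-(t)$. The right sides are globally Lipschitz in the unknowns, locally uniformly in $x$. Hence this solution exists for all $s$.

Rescale the interval from $\ell_-(t)$ to $s$ to $[0,1]$. Add as unknowns the running point $x$ and the constant $s-\ell_-(t)$. The result is an autonomous system with a DC right side, whose initial value is a DC function of $(s,t,\xi)$. By Lemma 4.1, $(\eta,\pi)$ is DC in $(s,t,\xi)$.

Fix $t$ and $\xi_1>\xi_2$. The difference $(Y,P)$ of the corresponding solutions satisfies

$$DY=-aY-\beta_1P,\qquad DP=aP-\beta_2Y$$

with locally bounded $\beta_1,\beta_2\ge0$. This holds because $B\Phi(x,\cdot)$ is nonincreasing and $G'(x,\cdot)$ is nondecreasing. Hence $D(YP)=-\beta_1P^2-\beta_2Y^2\le0$, and so $(s-\ell_-)YP\le0$.

Since $D(e^{-2as}P^2)=-2\beta_2e^{-2as}YP$, the function $e^{-2as}P^2$ has its minimum at $s=\ell_-$. Therefore

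$$P(s)\ge e^{a(s-\ell_-(t))}(\xi_1-\xi_2)\qquad\forall s\in\mathbb R.$$

It follows that $\pi(\ell_+(t),t,\xi)=0$ has exactly one root $\xi(t)$, and this root is DC. Substituting it gives DC functions $y^0,p^0$. By (4.1), $Dy^0$ and $Dp^0$ are DC as well. ∎

We use this regularity through the following inequality. If $v$ is DC with compact support, then

$$\Big|\int_{\mathbb R^n}\nabla v\cdot\nabla w\Big|\le C_v\|w\|_{0,\mathbb R^n}^{1/2}\|w\|_{1,\mathbb R^n}^{1/2}\qquad\forall w\in H^1(\mathbb R^n).\tag{4.2}$$

To prove it, write $v=v_1-v_2$ with $v_1,v_2$ convex. Then $\mathfrak m=\Delta(v_1+v_2)$ is a nonnegative Radon measure, and $|\Delta v|\le\mathfrak m$. Fix $\zeta\in C_c^\infty$ equal to $1$ near $\operatorname{supp}v$. For smooth $w$, the square of the left side of (4.2) is at most

$$\mathfrak m(\operatorname{supp}\zeta)\int(\zeta w)^2d\mathfrak m=-2\,\mathfrak m(\operatorname{supp}\zeta)\int\zeta w\,\nabla(\zeta w)\cdot\nabla(v_1+v_2).$$

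Convex functions are locally Lipschitz, so (4.2) follows by density.

Next we remove the outflow boundary. Let $Q=\{d_->0\}$ and $\hat Q=\{d_->0,\ d_0>0\}$. Both are convex polyhedral domains containing $\Omega$.

**Lemma 4.3.** *Let $0<\nu\le2m$.*

*(a) If $\kappa$ is sufficiently small and $F\in L^2(\hat Q)$, then the solution $z\in H_0^1(\hat Q)$ of $L_\nu z=F$ satisfies*

$$\sum_{i=0}^2\nu^{i/2}\|\varphi\nabla^iz\|_{0,\hat Q}\le C\|\varphi F\|_{0,\hat Q}.$$

*(b) Let $v$ and $F=Dv+av$ be DC with compact support, and let $v=0$ on $\partial Q$. Then the solution $z\in H_0^1(Q)$ of $L_\nu z=F$ satisfies*

$$\|z\|_{1,Q}\le C_v,\qquad\|\nabla^2z\|_{0,Q}\le C_v\nu^{-1/4}.$$

*Proof.* In this proof, norms and inner products refer to $\hat Q$ or $Q$. On a bounded convex domain, $z\in H_0^1$ and $\Delta z\in L^2$ imply

$$z\in H^2,\qquad\|\nabla^2z\|\le\|\Delta z\|;\tag{4.3}$$

see [5, Chapter 3]. Cutting off on large balls extends (4.3) to $Q$ and $\hat Q$.

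On both boundaries $\mathbf n_1\le0$, and $\nabla z$ is normal there. Testing the equation with $-\Delta z$ therefore gives

$$\nu\|\Delta z\|^2+a\|\nabla z\|^2+\frac12\int_{\partial}|\mathbf n_1|(\partial_{\mathbf n}z)^2=-(F,\Delta z).\tag{4.4}$$

Strong stability estimates of this type are classical; compare [4].

(a) The energy estimate, (4.3) and (4.4) give $\sum_i\nu^{i/2}\|\nabla^iz\|\le C\|L_\nu z\|$. Apply this to $\varphi z$, for which

$$L_\nu(\varphi z)=\varphi F-2\nu\nabla\varphi\cdot\nabla z-\nu z\Delta\varphi.$$

By (3.1), all terms containing derivatives of $\varphi$ are bounded by $C\kappa(\|\varphi z\|+\nu^{1/2}\|\varphi\nabla z\|)$. They can be absorbed.

(b) The function $e=z-v\in H_0^1(Q)$ satisfies $\nu\|\nabla e\|^2+a\|e\|^2=-\nu(\nabla v,\nabla e)$. By (4.2),

$$\|e\|+\nu^{1/2}\|e\|_1\le C\nu^{3/4}.\tag{4.5}$$

Integrate the right side of (4.4) by parts and apply Young's inequality on the boundary. This gives

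$$\nu\|\Delta z\|^2\le(\nabla F,\nabla z)-a\|\nabla z\|^2+\frac12\int_{\partial Q}\frac{F^2}{|\mathbf n_1|}.$$

Since $Dv$ is Lipschitz and $v=0$ on $\partial Q$, we have for almost every $t$

$$\nabla v(s,t)=F(\ell_-(t),t)\,(1,-\nabla\ell_-(t))+\int_{\ell_-(t)}^s\nabla Dv(s',t)\,ds'.$$

On $\partial Q$ we have $|\mathbf n_1|^{-2}=1+|\nabla\ell_-|^2$ and $dt=|\mathbf n_1|\,dS$. Integration in $s$ thus yields

$$(\nabla F,\nabla v)-a\|\nabla v\|^2=(D\nabla v,\nabla v)=-\frac12\int_{\partial Q}\frac{F^2}{|\mathbf n_1|}.$$

Eliminating the boundary integral, and using (4.2) and (4.5), we obtain

$$\nu\|\Delta z\|^2\le(\nabla(F-2av),\nabla e)-a\|\nabla e\|^2\le C\|e\|^{1/2}\|e\|_1^{1/2}\le C\nu^{1/2}.$$

Together with (4.3) and (4.5), this proves (b). ∎

The outflow condition is restored by layer functions. In either case (C) or (D), let $z\in W$ vanish on $\Gamma_-\cup\Gamma_0$. Define $\Theta z\in W$ by

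$$z+\Theta z\in V,\qquad A^+(\Theta z,w)=0\quad\forall w\in V.$$

Fix a smooth function $\chi_0$ with $\chi_0(0)=0$ and $\chi_0=1$ on $[1,\infty)$.

**Lemma 4.4.** *With $\psi=\psi_\mu$, we have in both cases*

$$|||\Theta z|||_\psi+\mu^{-1/2}\|\psi\Theta z\|\le C\|\varphi\nabla z\|.\tag{4.6}$$

*In case (C), if $z\in H^2(\Omega)$, then also*

$$\|\psi\nabla^2\Theta z\|\le C\big(\varepsilon^{-3/2}\|\varphi\nabla z\|+\|\varphi\nabla^2z\|\big).\tag{4.7}$$

*Proof.* Let $\zeta=1-\prod_{E\subset\Gamma_+}\chi_0(d_E/\mu)$. The function $I(\zeta z)$ agrees with $z$ on $\partial\Omega$. It is supported in a strip $O=\Omega\cap\{d_+\le C\mu\}$, on which $\psi\le C\varphi$.

Integrating from $\Gamma_-$ along streamlines gives $\|\varphi z\|_{0,O}\le C\mu^{1/2}\|\varphi Dz\|$. Hence $[I(\zeta z)]_\psi\le C\|\varphi\nabla z\|$; in case (D) we also use the local stability of $I_h$. The function $v=\Theta z+I(\zeta z)\in V$ satisfies $A^+(v,w)=A^+(I(\zeta z),w)$. By (3.2) and (3.3), the bound (4.6) holds for $v$, and hence for $\Theta z$.

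In case (C), apply (4.3) to $\psi v$. Since $|\nabla^i\psi|\le C\varepsilon^{-i}\psi$,

$$\|\psi\nabla^2v\|\le C\big(\|\psi\Delta\Theta z\|+\|\psi\nabla^2(\zeta z)\|+\varepsilon^{-1}\|\psi\nabla v\|+\varepsilon^{-2}\|\psi v\|\big).$$

We have $\varepsilon\Delta\Theta z=(D+a)\Theta z$. The preceding bounds show that every term is at most the right side of (4.7). ∎

From now on we set

$$\nu=\varepsilon+h^2,\qquad\chi=\prod_{E\subset\Gamma_0}\chi_0(d_E/\sqrt m).$$

Then $D\chi=0$, $\chi=0$ on $\Gamma_0$, and

$$m^2\le\nu\le2m,\qquad\varphi\big(|1-\chi|+m^{1/2}|\nabla\chi|+m|\nabla^2\chi|\big)\le Cm^2\ \text{ in }\Omega.\tag{4.8}$$

Call $F\in L^2(\Omega)$ an *admissible source* if

$$F=Dv+av+\rho+\lambda,\qquad\|\varphi\rho\|\le C\nu^{3/4},\qquad\|\varphi(1+d/\varepsilon)\lambda\|\le C\varepsilon^{1/2}.\tag{4.9}$$

Here $v$ is required to be independent of $\varepsilon$ and $h$ and to vanish on $\partial Q$, with $v$ and $Dv$ both DC.

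**Lemma 4.5.** *For the solution of (2.1), the source $f+Bu$ is admissible, and $G'(y)$ is admissible for the reversed flow.*

*Proof.* We work in case (C). Let $\theta^+=\Theta(\chi y^0)$, and let $\theta^-$ be the layer function of $\chi p^0$ for the reversed flow. By (4.6) and (4.8),

$$\|\varphi(1+d/\varepsilon)\theta^\pm\|\le C\varepsilon^{1/2},\qquad\|\omega_\varepsilon\theta^\pm\|\le C\varepsilon.\tag{4.10}$$

Put $\tilde y=\chi y^0+\theta^+$, $\tilde p=\chi p^0+\theta^-$ and $(r_1,r_2)=T(\tilde y,\tilde p)$. By (4.1),

$$A^+(r_1,w)=\varepsilon(\nabla(\chi y^0),\nabla w)+((\chi-1)(D+a)y^0,w)+(B(\Phi(p^0)-\Phi(\tilde p)),w).$$

Apply (4.2) to $y^0$ times a fixed smooth cutoff equal to $1$ near $\bar\Omega$. Since $\varphi\le1$, this gives

$$\varepsilon|(\nabla y^0,\nabla w)|\le C\varepsilon^{3/4}|||w|||_{1/\varphi}.$$

Also $|\Phi(p^0)-\Phi(\tilde p)|\le C(|1-\chi|+|\theta^-|)$. By (3.4), (4.8) and (4.10), the remaining terms are bounded by $C(m^2+\varepsilon)|||w|||_{1/\varphi}$.

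Thus $|||r_1|||_\varphi\le C\nu^{3/4}$ by (3.3). The same argument applies to $r_2$, with $G'$ in place of $f+B\Phi$. Since $T(y,p)=0$, Lemma 3.2 and (4.8) give

$$\|\varphi(y-y^0-\theta^+)\|+\|\varphi(p-p^0-\theta^-)\|\le C\nu^{3/4}.\tag{4.11}$$

For $f+Bu$, take

$$v=y^0,\qquad \rho=B(\Phi(p-\theta^-)-\Phi(p^0)),\qquad \lambda=B(\Phi(p)-\Phi(p-\theta^-)).$$

For $G'(y)$, take $v=p^0$, $\rho=G'(y-\theta^+)-G'(y^0)$ and $\lambda=G'(y)-G'(y-\theta^+)$. ∎

## 5. A priori error estimates

Write $\omega=\omega_m$ and $l_m=1+|\ln m|$. Define

$$\begin{aligned}\Omega'&=\{x\in\Omega:\ d>\kappa^{-1}ml_m,\ \ d_0>2\kappa^{-1}\sqrt m\,l_m\},\\ \Omega_h&=\{x\in\Omega:\ d>M(ml_m+h_U),\ \ d_0>M\sqrt m\,l_m\}.\end{aligned}\tag{5.1}$$

We fix $M$ so large that the distance from $\Omega_h$ to the complement of $\Omega'$ exceeds $h+h_U$. This is possible because $d,d_0$ are Lipschitz and $h_U\le\sqrt m$.

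On $\Omega'$ we have $\varphi\ge c$ and $\psi_m\ge c/m$. On all of $\Omega$ we have $\omega\le\varphi$, $\omega\le C\sqrt m\,\psi_m$ and $\psi_m\le C\psi_\varepsilon$. The norm $\|w\|_*=\|\omega w\|+\|w\|_{0,\Omega'}$ therefore satisfies

$$\|w\|_*\le C\|\varphi w\|,\qquad\|w\|_*\le C\sqrt m\,\|\psi_mw\|.\tag{5.2}$$

We begin with the discretization of the control. The first estimate below is a local form of the argument in [16, Lemma 4.1].

**Lemma 5.1.** *For $\sigma\in T_U^h$, $q\in H^1(\sigma)$ and $q_1,q_2\in L^2(\Omega)$,*

$$\|\Phi(q)-\Phi_h(q)\|_{0,\sigma}\le Ch_U\big\|1+|q|+|\nabla q|\big\|_{0,\sigma},\tag{5.3}$$

$$\|\omega(\Phi_h(q_1)-\Phi_h(q_2))\|\le C(1+h_U/m)^{1/2}\|\omega(q_1-q_2)\|.\tag{5.4}$$

*Proof.* Let $U=\Phi(q)$, $U_h=\Phi_h(q)$, $w=J'(U)+Bq$ and $w_h=J'(U_h)+Bq$. Bars denote means over $\sigma$. The two variational inequalities give

$$\begin{aligned}\alpha\|U-U_h\|_{0,\sigma}^2&\le\int_\sigma(w-w_h)(U-U_h)\le-\int_\sigma w_h(U-\bar U)\\&\le\big(\Lambda\|U-U_h\|_{0,\sigma}+\|w-\bar w\|_{0,\sigma}\big)\|U-\bar U\|_{0,\sigma}.\end{aligned}$$

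By (A1) and the chain rule, $|\nabla U|+|\nabla w|\le C(1+|q|+|\nabla q|)$. Poincaré's inequality now proves (5.3).

By (2.3), $|\Phi_h(q_1)-\Phi_h(q_2)|\le C|\sigma|^{-1}\int_\sigma|q_1-q_2|$ on $\sigma$. Put $\varpi=\omega/\varphi$. By the Cauchy–Schwarz inequality, (5.4) follows from

$$\big(\max_\sigma\varpi^2\big)\,|\sigma|^{-1}\int_\sigma\varpi^{-2}\le C(1+h_\sigma/m),$$

where $h_\sigma=\operatorname{diam}\sigma$.

If $h_\sigma\le m+\min_\sigma d$, then $\varpi$ is comparable to a constant on $\sigma$, and the bound holds. Otherwise $\max_\sigma\varpi^2\le\min\{1,Ch_\sigma^2/m\}$. Integration along streamlines gives

$$\int_\sigma\varpi^{-2}\le|\sigma|+\int_\sigma m(d+m)^{-2}\le|\sigma|+Ch_\sigma^{n-1},$$

and the bound holds again. ∎

Next we treat a single equation.

**Lemma 5.2.** *Let $F$ be admissible, $z=S^+F$ and $z_h=S_h^+F$. Then*

$$\|z-z_h\|_*+\|z-z_h\|_{SD,\Omega_h}\le Ch.\tag{5.5}$$

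*There is $Z\in H^2(\Omega)$ with*

$$\|\varphi Z\|+\|\varphi\nabla Z\|\le C,\qquad\|z-Z\|_*\le Cm.\tag{5.6}$$

*If $\varepsilon>h$, then also $\|z\|_*+\|\nabla z\|_*\le C$.*

*Proof. Step 1: the regular part.* Multiply $v$ in (4.9) by a fixed smooth cutoff equal to $1$ near $\bar\Omega$. Let $z^0\in H_0^1(Q)$ solve $L_\nu z^0=Dv+av$. By Lemma 4.3(b) and (4.8),

$$\|z^0\|_{1,Q}\le C,\qquad\|\nabla^2z^0\|_{0,Q}\le Cm^{-1/2}.$$

Put $\lambda'=\lambda$ if $\varepsilon\le h$, and $\lambda'=0$ otherwise. In $\Omega$, define

$$F_1=F-\lambda'-L_\nu(\chi z^0)=\rho+\lambda-\lambda'+(1-\chi)(Dv+av)+\nu(2\nabla\chi\cdot\nabla z^0+z^0\Delta\chi).$$

We have $\nu^{3/4}\le\nu m^{-1/2}$, and also $\varepsilon^{1/2}\le\nu m^{-1/2}$ if $\varepsilon>h$. Hence (4.8) and (4.9) give $\|\varphi F_1\|\le C\nu m^{-1/2}$.

Extend $F_1$ by zero, and let $z^1\in H_0^1(\hat Q)$ solve $L_\nu z^1=F_1$. The function $Z=\chi z^0+z^1$ vanishes on $\Gamma_-\cup\Gamma_0$. By Lemma 4.3(a) and (4.8),

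$$\|\varphi Z\|+\|\varphi\nabla Z\|+m^{1/2}\|\varphi\nabla^2Z\|\le C.\tag{5.7}$$

Its residual is $R=F-LZ=\lambda'-h^2\Delta Z$. For $\mu\in\{\varepsilon,m\}$, (4.9) gives $\|\omega_\mu\lambda\|\le C(\mu\varepsilon)^{1/2}$. Therefore

$$\|\omega_\varepsilon R\|+\|\omega_mR\|\le Ch,\qquad\|\varphi R\|\le Ch^{1/2}.\tag{5.8}$$

*Step 2: decomposition of both solutions.* Let $\xi\in H^2(\Omega)$, $w\in Y^h$ and $\psi\in\{\varphi,\psi_m\}$. Then

$$A_h^+(\xi,w)=(L\xi,w+\delta Dw)+(\varepsilon\Delta\xi,\delta Dw).$$

Local interpolation estimates and (3.2) give, in the norms of case (D),

$$\begin{aligned}[\xi-I_h\xi]_\psi&\le Cm^{1/2}h\|\psi\nabla^2\xi\|,\\ |(L\xi,w+\delta Dw)-A_h^+(I_h\xi,w)|&\le Cm^{1/2}h\|\psi\nabla^2\xi\|\,|||w|||_{1/\psi}.\end{aligned}\tag{5.9}$$

In particular, $[Z-I_hZ]_\varphi\le Ch$ and $\|\varphi\nabla I_hZ\|\le C$. Write

$$z=Z+\theta+e,\qquad z_h=I_hZ+\theta_h+e_h,\qquad\theta=\Theta Z,\quad\theta_h=\Theta_hI_hZ.$$

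Then $e=S^+R$, and $e_h\in Y^h$ satisfies

$$A_h^+(e_h,w)=(R+LZ,w+\delta Dw)-A_h^+(I_hZ,w).$$

Lemma 3.1 and (5.7)–(5.9) imply

$$|||e|||_\varphi\le Ch\ \text{ in case (C)},\qquad|||e_h|||_\varphi\le Ch\ \text{ in case (D)}.\tag{5.10}$$

By (4.6) and (5.2), $\|\theta\|_*+\|\theta_h\|_*\le Cm$. This proves (5.6). If $\varepsilon>h$, the same estimates give $\|\nabla\theta\|_*\le C$ and $\|\nabla e\|_*\le Ch\varepsilon^{-1/2}\le C$. The last assertion of the lemma follows.

*Step 3: proof of (5.5) for $\varepsilon>h$.* Here $m=\varepsilon$, so the norms of the two cases agree. By (4.7) and (5.7), $\|\psi_m\nabla^2\theta\|\le Cm^{-3/2}$.

We have $L\theta=0$, $A_h^+(\theta_h,\cdot)=0$ on $Y^h$, and $\theta_h-I_h\theta\in Y^h$. Hence (3.3) and (5.9) give

$$|||\theta-\theta_h|||_{\psi_m}+m^{-1/2}\|\psi_m(\theta-\theta_h)\|\le Ch/m.$$

By (5.2) and the bound $\psi_m\ge c/m$ on $\Omega'$,

$$\|\theta-\theta_h\|_*+\|\theta-\theta_h\|_{SD,\Omega'}\le Ch.$$

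Together with (5.10) and the bound on $Z-I_hZ$, this proves (5.5).

*Step 4: proof of (5.5) for $\varepsilon\le h$.* Here $m=h$, and Step 2 already gives $\|z-z_h\|_*\le Ch$. By (4.6) and Step 2, the functions $Z-I_hZ$, $e_h$ and $\theta_h$ have $SD$ norm at most $Ch$ on $\Omega'$. The remaining part $\xi=\theta+e$ satisfies

$$\|\xi\|_{0,\Omega'}+\varepsilon^{1/2}\|\nabla\xi\|_{0,\Omega'}\le Ch,\qquad L\xi=R,\qquad\|R\|_{0,\Omega'}\le Ch^{1/2}.$$

Choose $\zeta\in C_c^\infty(\Omega')$ with $0\le\zeta\le1$, $\zeta=1$ on $\Omega_h$ and $|\nabla\zeta|\le C/h$. Testing $L\xi=R$ with $\zeta D\xi$ gives

$$\int_\Omega\zeta|D\xi|^2=(R-a\xi,\zeta D\xi)-\varepsilon(\nabla\zeta\cdot\nabla\xi,D\xi)+\frac\varepsilon2(D\zeta,|\nabla\xi|^2).$$

The last two terms are bounded by $Ch$. Young's inequality yields $\int_\Omega\zeta|D\xi|^2\le Ch$. Since $\delta\le c_1h$, we obtain $\|\xi\|_{SD,\Omega_h}\le Ch$. ∎

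We can now prove the main result.

**Theorem 5.3.** *Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polygon or polyhedron. Let $\vec b=e_1$, let $a>0$ be constant, and assume (A1) and (A2). There are $h_0,M,C>0$, independent of $\varepsilon$, $h$ and $h_U$, with the following property. For all $0<\varepsilon\le1$ and $h\le h_0$, the solutions of (2.1) and (2.2) satisfy*

$$\|y-y_h\|_{SD,\Omega_h}+\|p-p_h\|_{SD,\Omega_h}+\|u-u_h\|_{0,\Omega_h}\le C(h+h_U),\tag{5.11}$$

*where $\Omega_h$ is defined in (5.1). Each of the errors $e\in\{y-y_h,\ p-p_h,\ u-u_h\}$ also satisfies*

$$\|d^{1/2}d_0^4\,e\|_{0,\Omega}\le C(h+h_U).\tag{5.12}$$

*If no face of $\Omega$ is parallel to $\vec b$, the factor $d_0^4$ is absent, and*

$$\|y-y_h\|_{L^1(\Omega)}+\|p-p_h\|_{L^1(\Omega)}+\|u-u_h\|_{L^1(\Omega)}\le C(h+h_U).\tag{5.13}$$

*Proof.* Put $\tilde y_h=S_h^+(f+Bu)$, $\tilde p_h=S_h^-G'(y)$ and $\tilde u_h=\Phi_h(\tilde p_h)$. By Lemmas 4.5 and 5.2, both $y-\tilde y_h$ and $p-\tilde p_h$ satisfy (5.5). We claim that

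$$\|\omega(u-\tilde u_h)\|+\|u-\tilde u_h\|_{0,\Omega_h}\le C(h+h_U).\tag{5.14}$$

For $q\in H^1(\Omega)$, write

$$u-\tilde u_h=[\Phi(p)-\Phi(q)]+[\Phi(q)-\Phi_h(q)]+[\Phi_h(q)-\Phi_h(\tilde p_h)].$$

Every control element that meets $\Omega_h$ lies in $\Omega'$. By (2.3) and (5.4), the first and third terms therefore contribute at most

$$C(1+h_U/m)^{1/2}\big(\|p-q\|_*+h\big)\tag{5.15}$$

to the left side of (5.14).

Suppose first that $m\le h+h_U$. Let $q$ be the function that (5.6) associates with $p$. Then (5.15) is at most $C(m(m+h_U))^{1/2}\le C(h+h_U)$. By (5.3), the second term satisfies $\|\varphi(\Phi(q)-\Phi_h(q))\|\le Ch_U$.

Suppose next that $m>h+h_U$. Then $m=\varepsilon>h$, and we take $q=p$. Now (5.15) is at most $Ch$. Since $h_U<m$, the weight $\omega$ is comparable to a constant on each control element. By (5.3) and Lemma 5.2, the second term contributes at most $Ch_U(1+\|p\|_*+\|\nabla p\|_*)\le Ch_U$. This proves (5.14).

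We have $T_h(y_h,p_h)=0$ and

$$T_h(\tilde y_h,\tilde p_h)=\big(S_h^+(B(u-\tilde u_h)),\ S_h^-(G'(y)-G'(\tilde y_h))\big).$$

Lemma 3.2, (3.4) and (2.3) give

$$\begin{aligned}|||y_h-\tilde y_h|||_\varphi+|||p_h-\tilde p_h|||_\varphi+\|\varphi(u_h-\tilde u_h)\|&\le C\big(\|\omega(u-\tilde u_h)\|+\|\omega(y-\tilde y_h)\|\big)\\&\le C(h+h_U).\end{aligned}$$

Combining this with (5.5) and (5.14) proves (5.11). It also shows that $\|\omega e\|\le C(h+h_U)$ for each of the three errors.

We have $(d+m)/\sqrt m\ge2\sqrt d$ and $m^{-2}e^{-\kappa d_E/\sqrt m}\le Cd_E^{-4}$. Hence $\omega\ge c\,d^{1/2}d_0^4$, which gives (5.12). If $\Gamma_0=\emptyset$, then $\varphi=1$ and

$$\int_\Omega\omega^{-2}\le|\Omega|+\int_\Omega m(d+m)^{-2}\le C.$$

The Cauchy–Schwarz inequality now gives (5.13). ∎

**Remark 5.4.** Section 3 remains valid with $\varphi\equiv1$. Combined with (5.3) and (5.9), it bounds the left side of (1.3) by

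$$Cm^{1/2}h(\|y\|_{2,\Omega}+\|p\|_{2,\Omega})+Ch_U(1+\|p\|_{1,\Omega}).$$

Thus the classical estimate for solutions without layers is retained in our setting. All the arguments also apply to the variational discretization of Hinze [8]. In that case $\Phi_h=\Phi$ and $h_U=0$, and (2.3) is used pointwise.

## 6. Examples

The first example shows that uniform $H^2$ bounds can fail in the interior, even for smooth data.

**Example 6.1.** Let $\Omega=(0,1)^2$, $f=0$, $B=1$, $K=\{v\ge0\}$, $J'(u)=u$ and $G'(x,y)=y-(t-\frac12)$.

For $t\le\frac12$, the solution of (4.1) has $y^0=0$ and $p^0\ge0$. For $t>\frac12$, positive homogeneity gives $y^0=(t-\frac12)\bar y(s)$. The function $\bar y$ does not vanish identically on $(0,1)$. Otherwise we would have $p^0<0$ and $\Phi(p^0)>0$ there, contradicting the state equation. Hence

$$y^0=\max\{t-\tfrac12,0\}\,\bar y(s).$$

Let $O\Subset\Omega$ be a neighbourhood of a point $(s,\frac12)$ with $\bar y(s)\ne0$. Then $y^0\notin H^2(O)$. By (4.10) and (4.11) with $h=\varepsilon$, we have $y\to y^0$ in $L^2(O)$ as $\varepsilon\to0$. Consequently $\|y\|_{2,O}\to\infty$. Theorem 5.3 nevertheless gives a uniform first order $L^2$ bound on $O$.

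The term $h_U$ in Theorem 5.3 is the approximation order of piecewise constants. The term $h$ reflects the pollution discovered in [7]. The next result shows that, for constant $\delta$, this pollution occurs on every admissible mesh, however fine the control mesh is.

**Proposition 6.2.** *Suppose that $\Gamma_0=\emptyset$ and $u_a\le0\le u_b$. There are two smooth data sets satisfying (A1), an open set $O\Subset\Omega$ and $c>0$ with the following property. If (A2) holds with constant $\delta$, if $h$ is sufficiently small, and if $\varepsilon\le h^3$, then the corresponding co-states satisfy*

$$\max_{i=1,2}\|p_i-p_{i,h}\|_{L^1(O)}\ge ch.$$

*Proof.* Choose $f\in C_c^\infty(\Omega)$ such that

$$v(s,t)=\int_{-\infty}^se^{-a(s-s')}f(s',t)\,ds'$$

exceeds $1$ at some interior point of an outflow face. Let $O\Subset\Omega$ be an open set containing $\operatorname{supp}f$.

Choose $0\le\beta\in C_c^\infty(0,1)$ with $\int\beta=1$. Choose $0\le\gamma\in C_c^\infty(\{v>1\})$ with $\int_{\partial\Omega}\gamma\mathbf n_1>0$ and $\|\gamma\|_\infty\|\beta'\|_\infty\le1$. Take $B=1$, $J'(u)=\alpha u$ and

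$$G_1'(x,y)=y-v(x),\qquad G_2'(x,y)=y-v(x)+\gamma(x)\beta(y).$$

Then $0\le G_i''\le2$ and $G_i'(x,v(x))=0$. We will take $\alpha$ large. The constants below come from the linear estimates and do not depend on $\alpha$.

Let $z=S^+f$ and $z_h=S_h^+f$. Since $z=v+\Theta v+S^+(\varepsilon\Delta v)$, we have $\|z-v\|\le C\varepsilon^{1/2}$. The source $f$ is admissible, so Lemma 5.2 gives $\|\omega(z_h-v)\|\le Ch$. As $\omega\ge h^{1/2}$, also $\|z_h-v\|\le Ch^{1/2}$.

We have $\|u_{i,h}\|\le\|p_{i,h}\|/\alpha$. By (3.4),

$$\|p_{i,h}\|\le Ch+C\|y_{i,h}-z_h\|,\qquad\|y_{i,h}-z_h\|\le C\|p_{i,h}\|/\alpha.$$

For large $\alpha$, it follows that $\|y_{i,h}-z_h\|\le Ch/\alpha$. The same argument for (2.1) gives $\|p_i\|\le C\varepsilon^{1/2}\le Ch^{3/2}$. With $q_h=S_h^-(\gamma\beta(z_h))$, we obtain

$$\|(p_{2,h}-p_2)-(p_{1,h}-p_1)-q_h\|\le C(h/\alpha+h^{3/2}).\tag{6.1}$$

For constant $\delta$, integration by parts gives $A_h^+(z_h,q_h)=A_h^-(q_h,z_h)$. Put $\mathcal B(r)=\int_r^\infty\beta$. Since $r\beta(r)\ge0$ and $\mathcal B(0)=1$,

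$$\begin{aligned}(f-\delta Df,q_h)&=(\gamma\beta(z_h),z_h-\delta Dz_h)\ge\delta(\gamma,D\mathcal B(z_h))\\&=\delta\int_{\partial\Omega}\gamma\mathbf n_1-\delta(D\gamma,\mathcal B(z_h)).\end{aligned}$$

On $\operatorname{supp}\gamma$ we have $\mathcal B(v)=0$. Hence $|(D\gamma,\mathcal B(z_h))|\le C\|z_h-v\|\le Ch^{1/2}$. Also $\delta\ge c_0h-h^3$.

Therefore $\|q_h\|_{L^1(O)}\ge ch$ for small $h$, with $c$ independent of $\alpha$. The assertion follows from (6.1) by first fixing $\alpha$ large and then taking $h$ small. ∎

Thus $h$ cannot in general be replaced by $o(h)$ in any of (5.11)–(5.13). In particular, the term $h^{3/2}+h\varepsilon^{1/2}$ in (1.3) cannot be made uniform in $\varepsilon$ by restricting to an interior subdomain.

## 7. Discussions

For smooth local data on convex polygons and polyhedra, and under (A2), the scheme of [16] converges with order $h+h_U$ uniformly in the diffusion, in the norms of Theorem 5.3. The proof uses no information about the active set. Instead, it rests on the fact that the reduced state and co-state are differences of convex functions.

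Several questions remain. Our constants depend on the convexity parameter $\alpha$, so the limit $\alpha\to0$ is not covered. We have not treated the general operators $B$ and nonlocal functionals allowed in [16], nor variable convection fields. We do not claim that the strip width along $\Gamma_0$, or the exponent of $d_0$ in (5.12), is optimal. Finally, Lemma 4.2 does not involve the discretization, so it may also be useful for methods with weakly imposed boundary conditions, to which the lower bound of Proposition 6.2 does not apply.
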